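# Online Traveling Salesman Problems with Real-Time Rejection in Euclidean and Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the real-time version of the online Traveling Salesman Problem with rejection options. Each request is accepted or rejected at its release date, and the cost is the makespan plus the penalties of the rejected requests. Jaillet and Lu obtained constant competitive ratios on the real line, and a tight ratio of order $\sqrt{\log n}$ on general metric spaces when the number $n$ of requests is known. We determine the order of the best ratio in every real Banach space of dimension at least two.

In the plane we prove a lower bound of $\Omega(\sqrt{\log n/\log\log n})$. We match it in Euclidean space of any dimension, with an absolute constant, and in every superreflexive space, with a constant depending on the space. In all other Banach spaces the best ratio has order $\sqrt{\log n}$. For $\ell_q$ with $q\ge2$, we also find the dependence on $q$, up to absolute constants. The lower bounds hold for randomized algorithms that know $n$. The upper bounds are attained by deterministic algorithms that do not know $n$, with no restriction on running time.

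**key words:** online, competitive analysis, traveling salesman problem, rejection, uniform convexity

## 1 Introduction

A server who may turn down a request for a penalty has to judge whether the request is worth a detour. The answer depends on requests that have not yet appeared. If the decision can be postponed, a competitive ratio of 2 is achievable in every metric space [13]. If it must be made at once, the geometry matters: Jaillet and Lu [13] give a 3-competitive algorithm on the real line, and an $\Omega(\sqrt{\log n})$ lower bound on general metric spaces.

That lower bound uses spaces with many shortest paths between two points. The offline server can then avoid the requests accepted online at no extra length. In Euclidean space, shortest paths are unique. This paper determines how much an online server can gain from this fact. In every dimension from two upward, the gain is a factor of order $\sqrt{\log\log n}$.

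### 1.1 Formal definitions of the problems

**Real-time TSP with Rejection Options**

**Instance:** A real Banach space $X$ with origin $o=0$, and requests $(l_i,r_i,p_i)_{1\le i\le n}$. Request $i$ has location $l_i\in X$, release date $r_i$ and penalty $p_i\ge0$, where $0\le r_1\le\dots\le r_n$. The server starts at $o$ at time 0 and moves at speed at most one. It must visit each accepted request, no earlier than its release date, and finish at $o$.

**Online context:** The server learns of request $i$ at time $r_i$. It must accept or reject the request irrevocably at that time, before seeing the next one.

**Objective:** Minimize the finishing time (makespan) plus the total penalty of the rejected requests.

The **untimed** problem is the case in which all release dates are zero and the requests are still presented one by one. Its cost is the length of a shortest tour through $o$ and the accepted requests, plus the penalties of the others.

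### 1.2 Our contributions

Logarithms are to base 2. For $n\ge4$ and $1\le q\le\infty$, put
$$f_q(n)=\sqrt{\frac{\log n}{1+(\log\log n)/q}},\qquad\text{so that } f_\infty(n)=\sqrt{\log n}.$$
We say that the best ratio on $X$ *has order* $f(n)$ if both of the following hold:

- Every online algorithm has ratio $\Omega(f(n))$, even if it is randomized and knows $n$.
- Some deterministic online algorithm that does not know $n$ has ratio $O(f(n))$.

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. Examples are all finite-dimensional spaces, Hilbert spaces, and $L_q$ for $1<q<\infty$.

**Theorem 1.** *Let $X$ be a real Banach space of dimension at least two.*

*(a) If $X$ is superreflexive, the best ratio on $X$ has order $\sqrt{\log n/\log\log n}$. For Euclidean and Hilbert spaces the implied constants are absolute.*

*(b) If $X$ is not superreflexive, the best ratio on $X$ has order $\sqrt{\log n}$.*

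*(c) For $2\le q<\infty$, the best ratio on $\ell_q$ has order $f_q(n)$, with constants independent of $q$.*

Parts (a) and (c) are the main results. Part (b) completes the classification, and its lower bound combines the idea of [13] with an embedding theorem of [14].

### 1.3 Literature review

The online TSP with release dates was introduced by Ausiello et al. [3]. Penalties with postponed decisions are studied in [2, 12].

The closest work is that of Jaillet and Lu [13]. For the real-time version they obtain the ratio 2.5 on the half-line, and bounds of 2.64 and 3 on the line. On general metric spaces they obtain the deterministic ratio $\Theta(\sqrt{\log n})$ when $n$ is known. Elmachtoub and Levi [8] derive polylogarithmic ratios for a broad class of selection problems from cost sharing mechanisms. We know of no published unbounded lower bound for the real-time problem in the plane, and of no published $o(\sqrt{\log n})$ upper bound there.

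For online Steiner trees, Imase and Waxman [11] proved an $\Omega(\log n)$ lower bound on diamond graphs, and Alon and Azar [1] proved an $\Omega(\log n/\log\log n)$ lower bound in the plane. In that problem the edges are irrevocable, whereas here only the set of accepted requests is. Our lower bounds combine the increasingly dense rows of [1] with the accept-or-reject dilemma of [13]. Bending a curve in $\ell_q$ into a new coordinate at each scale is in the spirit of the examples in [4].

Our upper bound rests on the principle that a short curve is nearly straight at most locations and scales. This is the subject of the analyst's traveling salesman theorem of Jones [15], extended in [17, 19, 4]. David and Schul [7] prove a two-sided version for doubling curves. We need a two-sided estimate that is independent of the dimension and polynomial in the size of the window, and we prove one directly. Its potential function, a sum of diameters, is related to Hausdorff content and to the cluster credits used for light spanners in [6].

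We also use two standard devices: buying with probability proportional to a ratio of costs, as in Meyerson [16], and threshold rounding, as in Bienstock et al. [5].

**Outline:** Section 2 fixes notation. Section 3 shows that release dates and randomization do not affect the order of the ratio. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm. Section 6 lists some open questions.

## 2 Notations

Let $C_{\rm opt}$ be the optimal offline cost. An algorithm has ratio $c(n)$ if its expected cost is at most $c(n)C_{\rm opt}$ on every fixed instance with at most $n$ requests.

For a finite set $A$ of points or requests, $L(A)$ is the length of a shortest closed tour through $o$ and $A$. The function $L$ is monotone and subadditive. It is at most twice the length of any connected network containing $o$ and $A$.

We write $B(x,t)$ for the closed ball of radius $t$ about $x$. A *scale* is a number $2^j$ with $j\in\mathbb Z$. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$. A closed curve of length $T\ge\rho$ contains no $\rho$-separated set of more than $T/\rho$ points.

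For $q\ge2$, we say that $X$ satisfies $(C_q)$ if
$$\tfrac12\|u+v\|\le 1-\big(\tfrac14\|u-v\|\big)^q\qquad\text{for all unit vectors }u,v .$$
The condition weakens as $q$ grows. Hilbert spaces satisfy $(C_2)$ by the parallelogram law. The space $\ell_q$ satisfies $(C_q)$ by Clarkson's inequality $\|\frac{u+v}2\|^q+\|\frac{u-v}2\|^q\le1$ and the bound $q\le2^q$.

We use three published results.

**Theorem ([18]).** *Every superreflexive space has an equivalent norm whose modulus of convexity is at least $c\varepsilon^{q_0}$, for some $c>0$ and $q_0\ge2$.*

Such a norm satisfies $(C_q)$ for all large $q$, because $\varepsilon/4\le1/2$.

The *diamond graph* $G_0$ is an edge of length 1. The graph $G_{k+1}$ is obtained from $G_k$ by replacing each edge with two parallel paths, each made of two edges of half the length.

**Theorem ([14]).** *If $X$ is not superreflexive, then the vertex sets of the graphs $G_k$, with their shortest path metrics, embed in $X$ with distortion bounded independently of $k$.*

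**Theorem ([10]).** *Consider a graph with edge costs $c_e\ge0$ and a set of terminals. Suppose that values $z_e\ge0$ sum to at least 1 across every cut that separates two terminals. Then some tree of cost at most $2\sum_e c_ez_e$ connects the terminals.*

## 3 Release Dates and Randomization

A lower bound for the untimed problem is also one for the real-time problem. For the converse we use a variant of Lemma 12 of [13].

**Lemma 1.** *An untimed algorithm with ratio $c(n)$ yields a real-time algorithm with ratio $c(n)+3$.*

*Proof.* Let
$$D_i=\min_{t\ge0}\Big(t+\sum_{j\le i:\ r_j>t}p_j\Big),\qquad D_0=0.$$
The sequence $D_i$ is nondecreasing. Taking $t$ to be the optimal makespan gives $D_n\le C_{\rm opt}$.

Reject request $i$ outright if $r_i>D_i$. In that case the minimizing $t$ is smaller than $r_i$, so $D_i\ge D_{i-1}+p_i$. These rejections therefore cost at most $C_{\rm opt}$ in total.

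Pass the other requests to the untimed algorithm. Their untimed optimum is at most $C_{\rm opt}$. After each acceptance, return to $o$ and start a shortest tour of the accepted set $A$. The last acceptance occurs at a time $r_i\le C_{\rm opt}$, when the server is within $r_i$ of $o$. Hence the makespan is at most $2C_{\rm opt}+L(A)$. □

**Lemma 2.** *For every randomized untimed algorithm, there is a deterministic one whose cost on each instance is at most 4 times the expected cost of the first. It needs to know $n$ only if the first one does.*

*Proof.* Accept request $i$ if the randomized algorithm accepts it with probability at least $1/2$. This probability does not depend on later requests. The penalties paid are at most twice the expected penalties.

In the complete graph on $o$ and the requests, let $z_e$ be the expected number of times the randomized tour uses edge $e$. Take as terminals $o$ and the requests that we accept. A cut separating one of these requests from $o$ is crossed at least twice with probability at least $1/2$, so its $z$-value is at least 1. By [10], the terminals have a tree of length at most twice the expected tour length. Doubling the tree proves the lemma. □

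It therefore suffices to prove deterministic lower bounds and randomized upper bounds, both for the untimed problem.

## 4 Lower Bounds on Competitive Ratios

Our instances consist of $m^2$ rows of requests. Each row has total penalty $1/m$ and lies along the current offline route. If the server rejects most of a row, the route stays where it is and serves that row for free. Otherwise the route is bent away from the row, and the server needs a separate pass to visit what it accepted.

### 4.1 Row systems

Let $m\ge2$ be an integer, let $R=m^2$, and let $\lambda\ge1$.

**Definition 1.** *An $(m,\lambda)$-row system consists of integers $4\le n_1\le\dots\le n_R$ and, for every $J\subseteq\{1,\dots,R\}$, sets $Z_1,\dots,Z_R\subset X$ with $|Z_j|=n_j$, such that:*

1. *$Z_j$ depends only on $J\cap\{1,\dots,j-1\}$;*
2. *$L(\bigcup_{j\notin J}Z_j)\le\lambda$;*
3. *if $j\in J$, each point of $Z_j$ is at distance at least $1/n_j$ from the other points of $Z_j$ and from all points of later rows.*

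*Its size is $n_1+\dots+n_R$.*

**Lemma 3.** *If $X$ has an $(m,\lambda)$-row system of size at most $n$, then every deterministic algorithm has ratio at least $m/(4\lambda)$, and every randomized algorithm has ratio at least $m/(16\lambda)$. This holds even if $n$ is known.*

*Proof.* Fix a deterministic algorithm. Present the rows in order, giving each point of $Z_j$ the penalty $1/(mn_j)$. Put $j$ in $J$ if at least half of $Z_j$ is accepted. Property 1 makes this well defined. Pad the instance to $n$ requests with zero-penalty requests at $o$. Let $a=|J|$.

For $j\in J$, give each accepted point of $Z_j$ the weight $1/n_j$. By property 3, the distance between two weighted points is at least the larger of their weights. If $a>0$ there are at least two such points, so a closed tour through them is at least as long as their total weight. That weight is at least $a/2$.

Each row outside $J$ costs at least $1/(2m)$ in penalties. The online cost is thus at least
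$$\frac a2+\frac{m^2-a}{2m}\ge\frac{m+a}4 .$$
The offline server can reject exactly the rows in $J$, so $C_{\rm opt}\le\lambda+a/m\le\lambda(m+a)/m$. This proves the deterministic bound, and Lemma 2 gives the randomized one. □

If distinct release dates are required, take $r_i=i/n$. This only replaces $\lambda$ by $\lambda+1$.

### 4.2 The case of the plane and of $\ell_q$

**Lemma 4.** *Let $u,v_1,\dots,v_R\in X$ be unit vectors, let $\varphi_0,\dots,\varphi_R$ be linear functionals of norm one, and let $\Lambda\ge1$. Suppose that, for all $j,k\ge1$ and all real $c_1,\dots,c_R$,*
$$\varphi_0(u)=1,\quad\varphi_0(v_k)=0,\quad\varphi_j(v_j)=1,\quad\varphi_j(v_k)\ge0,\quad\Big\|\sum_kc_kv_k\Big\|\le\Lambda\max_k|c_k| .$$
*Then $X$ has an $(m,16)$-row system of size at most $2(16\Lambda)^R$.*

*Proof.* Let $b=8\lceil\Lambda\rceil$ and $s_j=b^{-j}$. Given $J$, define for $t\in[0,1]$
$$g_j(t)=\frac{\operatorname{dist}(t,s_{j-1}\mathbb Z)}{\Lambda},\qquad\gamma_j(t)=tu+\sum_{k\in J,\ k\le j}g_k(t)v_k .$$
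Each $g_k$ is $(1/\Lambda)$-Lipschitz, so each $\gamma_j$ is 2-Lipschitz. Also $\gamma_j(0)=o$ and $\varphi_0(\gamma_j(t))=t$. Set
$$E_j=\{t\in s_j\mathbb Z\cap[0,1]:\ \operatorname{dist}(t,s_{j-1}\mathbb Z)\ge s_{j-1}/4\},\qquad Z_j=\gamma_{j-1}(E_j).$$
Property 1 holds. The number $n_j=b^{j-1}(b/2+1)$ lies between $b^j/2$ and $b^j$, so the size is at most $2b^R\le2(16\Lambda)^R$.

If $t\in E_j$, then $g_k(t)=0$ for all $k>j$. Every row with $j\notin J$ therefore lies on the curve $\gamma_R$, and these rows have a tour of length at most 4.

Now let $j\in J$ and $z=\gamma_{j-1}(t)\in Z_j$. Let $z'=\gamma_{k-1}(t')\in Z_k$ be another request, with $k\ge j$. If $|t-t'|\ge s_j/2$, then applying $\varphi_0$ gives $\|z-z'\|\ge s_j/2$. Otherwise $k>j$, and
$$\varphi_j(\gamma_{k-1}(t)-z)\ge g_j(t)\ge\frac{s_{j-1}}{4\Lambda}\ge2s_j,\qquad\|\gamma_{k-1}(t)-z'\|\le s_j .$$
In both cases $\|z-z'\|\ge s_j/2\ge1/(4n_j)$. Multiplying all locations by 4 gives properties 2 and 3 with $\lambda=16$. □

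**Theorem 2.** *Every randomized algorithm, even one that knows $n$, has ratio $\Omega(\sqrt{\log n/\log\log n})$ on any space of dimension at least two, and ratio $\Omega(f_q(n))$ on $\ell_q$ for $2\le q<\infty$. The constants are absolute.*

*Proof.* In $\ell_q$, take distinct coordinate vectors and their coordinate functionals. Lemma 4 applies with $\Lambda=m^{2/q}$.

In a general space, Auerbach's lemma and the Hahn–Banach theorem give unit vectors $e_1,e_2$ with biorthogonal functionals $e_1^*,e_2^*$ of norm one. In the Euclidean plane these are the usual coordinates. Take $u=e_1$ and $\varphi_0=e_1^*$, and take $v_j=e_2$ and $\varphi_j=e_2^*$ for all $j\ge1$. Lemma 4 applies with $\Lambda=m^2$, which is the previous formula with $q=1$.

Let $m=\lfloor f_q(n)/3\rfloor$. We may assume $m\ge2$, since every ratio is at least 1. As $2\log m\le\log\log n$, the logarithm of the size is at most
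$$1+m^2\Big(4+\frac{2\log m}q\Big)\le1+\frac49\log n\le\log n .$$
Lemma 3 gives a ratio of at least $m/256$. □

### 4.3 The case of non-superreflexive spaces

**Theorem 3.** *If $X$ is not superreflexive, every randomized algorithm has ratio $\Omega(\sqrt{\log n})$, even if it knows $n$.*

*Proof.* We first build rows in $G_{R+2}$. Let $P_0$ be a shortest path in $G_2$ between the two vertices of $G_0$. Inductively, $P_{j-1}$ is such a path in $G_{j+1}$. It has $n_j=2^{j+1}$ edges, each of length $1/n_j$.

Each of these edges has two midpoints in $G_{j+2}$. Choose one midpoint per edge, by a fixed rule, to form $Z_j$. Let $P_j$ refine $P_{j-1}$ through $Z_j$ if $j\notin J$, and through the other midpoints if $j\in J$.

The rows outside $J$ lie on $P_R$, which has length 1. Let $j\in J$, and let $z\in Z_j$ be a midpoint of the edge $ab$. The edges $az$ and $zb$ are not on $P_j$. Hence any path from $z$ to another point of $Z_j$, or to a later row, passes through $a$ or $b$. Its length is at least $1/(2n_j)$.

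By [14], we can embed the vertices of $G_{R+2}$ in $X$, with an end of $P_R$ at $o$, so that every distance is multiplied by a factor between $2$ and $2\Delta$. Here $\Delta$ does not depend on $R$. The result is an $(m,4\Delta)$-row system of size less than $2^{R+2}$. Apply Lemma 3 with $m=\lfloor\sqrt{\log n-2}\rfloor$. □

## 5 An Asymptotically Best Possible Algorithm

### 5.1 The algorithm

The algorithm quotes a price for each request and compares it with the penalty. The ordinary price is the largest scale at which the location is new. The price is reduced by a factor $h$ if the accepted points around the location lie along a long straight line.

For now, $n\ge4$ is known. Either $X$ satisfies $(C_q)$ for an integer $q\ge2$, or $X$ is arbitrary and $q=\infty$. Let $h_0=\lfloor(\log\log n)/(200q)\rfloor$.

- If $h_0\ge10$, we are in the *discounted case*. Set $h=h_0$, $K=2^h$ and $W=K^{50q}$.
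- Otherwise we are in the *plain case*. Set $h=W=1$.

Let $\beta=\sqrt{(\log n)/h}$. In both cases $W\le(\log n)^{1/4}$, $h\le\sqrt{\log n}$ and $1+(\log\log n)/q\le2001h$. Hence
$$1\le W\le\beta=O(f_q(n)).\tag{1}$$

Prices are defined for any sequence of points $x_0=o,x_1,x_2,\dots$. Terms with different indices count as different points.

For each scale $\sigma$, build a set $N_\sigma$ greedily. It starts as $\{x_0\}$, and $x_i$ joins it if $x_i$ is farther than $\sigma$ from all its current members. Thus $N_\sigma$ is $\sigma$-separated. Every point $x$ is within $\sigma$ of a member of $N_\sigma$ that is no later than $x$. Fix one and call it the *$\sigma$-parent* of $x$.

The *rank* $\rho(x)$ of a point $x=x_i$, $i\ge1$, is the largest $\sigma$ with $x\in N_\sigma$. No such $\sigma$ exists exactly when $x$ repeats an earlier location, and then we set $\rho(x)=0$. A positive rank is less than $\|x\|$. If $\sigma>\rho(x)$, the $\sigma$-parent of $x$ is strictly earlier than $x$.

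**Definition 2.** *In the discounted case, let $x$ have rank $\rho>0$, and let $V(x)$ be the set of earlier points in $B(x,K^6\rho)$. Let $H(x)$ be the line through $x$ and a farthest point of $V(x)$. We say that $x$ is:*

- ***flat** if all points of $V(x)$ are within $\rho/K^2$ of $H(x)$;*
- ***anchored** if some earlier point $y$ satisfies $K^3\rho<\|y-x\|\le K^5\rho$;*
- ***cheap** if it is both flat and anchored.*

*In the plain case no point is cheap. The price $\pi(x)$ is $\rho(x)/h$ if $x$ is cheap, and $\rho(x)$ otherwise.*

The price of a point depends only on that point and the earlier ones. We write $\pi(S)$ and $\rho(S)$ for sums over a set $S$.

**Algorithm 1 (Price and Toss).**

0. *Start with the sequence consisting of $x_0=o$.*
1. *When request $i$ arrives, compute the price $\pi_i$ that $l_i$ would have if it were appended to the sequence.*
2. *Accept it with probability $\min\{1,\beta p_i/\pi_i\}$, taken to be 1 if $\pi_i=0$.*
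3. *If it is accepted, append $l_i$ to the sequence. Go to Step 1.*

### 5.2 Short tours are mostly straight

In this subsection $X$ satisfies $(C_q)$ for an integer $q\ge2$. We begin with two elementary facts. The second is the only place where $(C_q)$ is used.

**Lemma 5.** *(a) Suppose that $u,v,w$ are within $\varepsilon$ of a line and $\|w-u\|\le\|v-u\|$. Then $w$ is within $6\varepsilon$ of $u+t(v-u)$ for some $|t|\le2$.*

*(b) Suppose that $\|w-z\|+\|z'-w\|\le\min\{D,\ \|z'-z\|+\varepsilon D(\varepsilon/4)^q\}$. Then $w$ is within $\varepsilon D$ of the segment $[z,z']$.*

*Proof.* (a) Let $d=\|v-u\|$. If $d\le6\varepsilon$, take $t=0$. Otherwise let $u',v',w'$ be nearest points on the line, and write $w'=u'+t(v'-u')$. Then $|t|\le(d+2\varepsilon)/(d-2\varepsilon)\le2$. The error is at most $(1+|1-t|+|t|)\varepsilon\le6\varepsilon$.

(b) Write $w-z=au$ and $z'-w=bv$ with unit vectors $u,v$. By symmetry assume $0\le a\le b$. We may also assume $a>\varepsilon D$. By $(C_q)$,
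$$\|z'-z\|\le a\|u+v\|+b-a\le a+b-2a(\|u-v\|/4)^q .$$
The hypothesis now gives $\|u-v\|\le\varepsilon$. The distance from $w$ to $z+\frac a{a+b}(z'-z)$ is $\frac{ab}{a+b}\|u-v\|\le\varepsilon D$. □

Fix a power of two $M\ge128$. Let $\Gamma$ be the set traced by a closed polygonal tour of length $T$.

**Definition 3.** *For $x\in\Gamma$, we say that $\Gamma$ is straight at $(x,\rho)$ if there is a line $H$ such that every point of $\Gamma\cap B(x,M\rho)$ is within $\rho/M$ of $H$, and every point of $H\cap B(x,M\rho)$ is within $\rho/M$ of $\Gamma$.*

**Lemma 6.** *For each scale $\rho\le T$, let $Y_\rho\subset\Gamma$ be a $\rho$-separated set such that $\Gamma$ is not straight at $(x,\rho)$ for any $x\in Y_\rho$. Then*
$$\sum_\rho\rho|Y_\rho|\le M^{7q}T .$$

*Proof.* Scales larger than $\operatorname{diam}\Gamma$ have $|Y_\rho|\le1$, and together contribute at most $2T$. There are at most $\log M+5$ scales between $\operatorname{diam}\Gamma/(10M)$ and $\operatorname{diam}\Gamma$, and each contributes at most $T$. These two ranges contribute at most $MT$ in total.

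For the smaller scales we use a potential. A *$\delta$-sketch* is a finite family of nonempty compact subsets of $\Gamma$, called *pieces*, with repetitions allowed, such that:

- every piece has diameter at most $\delta$;
- the intersection graph of the pieces is connected;
- every point of $\Gamma$ is within $\delta$ of a piece.

The *weight* $w(\cdot)$ of a family is the sum of its diameters. Let $\Phi(\delta)$ be the infimum of the weights of $\delta$-sketches. The function $\Phi$ is nonincreasing. Cutting the tour into short segments shows that $0\le\Phi\le T$.

Put $\eta=M^{-4q}$. We claim that, for $\rho<\operatorname{diam}\Gamma/(10M)$,
$$\rho|Y_\rho|\le M^{4q+2}\big(\Phi(\eta\rho)-\Phi(M^2\rho)\big).\tag{2}$$
Summed over all scales, the differences in (2) telescope to at most $(4q+2)(\log M)T\le M^qT$. The lemma follows, because $M^{5q+2}+M\le M^{7q}$.

To prove (2), rescale so that $\rho=1$. Fix an $\eta$-sketch $\mathcal C$ and let $g=w(\mathcal C)-\Phi(M^2)$. A *chain* is a simple path in the intersection graph. Its weight is at least the distance between any point of its first piece and any point of its last.

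For each $y\in\Gamma$, fix a piece $C_y$ within $\eta$ of $y$. For $\eta\le t\le2M$, consider the intersection graph of the pieces that meet $B(y,t)$, and let $\mathcal P(y,t)$ be the component containing $C_y$.

Since $\operatorname{diam}\Gamma>10M$, some piece is not contained in $B(y,t)$. Follow a chain from $C_y$ up to the first such piece. This chain lies in $\mathcal P(y,t)$. Hence the union of $\mathcal P(y,t)$ contains a point outside $B(y,t)$, and
$$w(\mathcal P(y,t))\ge t-\eta.\tag{3}$$

Let $Y'$ be a maximal $5M$-separated subset of $Y_1$. We turn $\mathcal C$ into an $M^2$-sketch in two different ways.

*First construction.* The families $\mathcal P(y,1/3)$, $y\in Y_1$, are disjoint. By (3), each has weight at least $1/4$. Assign each $y\in Y_1$ to a point of $Y'$ within distance $5M$. For each point of $Y'$, replace all the families assigned to it by a single piece, their union. This piece has diameter at most $11M$. The result is an $M^2$-sketch, so
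$$|Y_1|/4-11M|Y'|\le g.\tag{4}$$

*Second construction.* Start again from $\mathcal C$. We save a weight of $\eta$ near each $x\in Y'$. Let $\mathcal P=\mathcal P(x,2M)$ and
$$Z=\Big\{u\in\bigcup\mathcal P:\ \|u-x\|\ge2M\Big\}.$$
This set is compact and nonempty. Choose $z,z'\in Z$ with $\|z-z'\|=\operatorname{diam}Z$.

*Case 1: $w(\mathcal P)\ge\|z-z'\|+\eta$.* Replace $\mathcal P$ by the single piece $Z$. This saves at least $\eta$. A piece outside $\mathcal P$ that meets $\bigcup\mathcal P$ must avoid $B(x,2M)$, so it still meets $Z$.

Suppose that Case 1 does not apply. Take a chain in $\mathcal P$ from a piece containing $z$ to a piece containing $z'$. Choose points $z=z_0,z_1,\dots,z_k=z'$ so that $z_{i-1}$ and $z_i$ lie in its $i$th piece. For every $i$,
$$\|z-z_i\|+\|z_i-z'\|\le w(\mathcal P)<\|z-z'\|+\eta.\tag{5}$$
The chain has weight at least $\|z-z'\|$, so the other pieces of $\mathcal P$ have total weight less than $\eta$. As $\mathcal P$ is connected, every point of $\bigcup\mathcal P$ is within $2\eta$ of some $z_i$. In particular $x$ is within $3\eta$ of some $z_i$, and (5) gives $w(\mathcal P)\ge4M-6\eta$. Two cases remain.

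*Case 2: $C_y\notin\mathcal P$ for some $y\in\Gamma\cap B(x,M)$.* The family $\mathcal P(y,M)$ is connected and its pieces meet $B(x,2M)$, so it is disjoint from $\mathcal P$. Replace both families by their union, a single piece of diameter at most $4M+2\eta$. By (3), this saves at least $M-9\eta\ge\eta$.

*Case 3: $C_y\in\mathcal P$ for every $y\in\Gamma\cap B(x,M)$.* We show that this cannot happen. Apply Lemma 5(b) to (5), with $D=5M$ and $\varepsilon=1/(20M^2)$. This is allowed because $\|z-z'\|+\eta\le5M$ and $\eta\le(4M)^{-1}(80M^2)^{-q}$. Each $z_i$ is then within $1/(4M)$ of a point $z_i'\in[z,z']$, where $z_0'=z$ and $z_k'=z'$.

Every point of $\Gamma\cap B(x,M)$ is within $3\eta$ of some $z_i$, and hence within $1/M$ of $[z,z']$. Conversely, consecutive points $z_i'$ are at most $\eta+1/(2M)$ apart, so every point of $[z,z']$ is within $1/M$ of $\Gamma$.

Let $H$ be the line through $z$ and $z'$. The set $H\cap B(x,M)$ is an interval that meets $[z,z']$ and contains neither $z$ nor $z'$. It is therefore contained in $[z,z']$. Thus $\Gamma$ is straight at $(x,1)$, a contradiction.

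The pieces changed for $x$ lie in $B(x,2M+\eta)$, and these balls are disjoint for different $x\in Y'$. We can therefore make all the changes together. Each new piece meets every unchanged piece that the replaced family met, so the intersection graph stays connected. All diameters, and the distance from any point of $\Gamma$ to the nearest piece, are at most $4M+3\eta\le M^2$. The result is an $M^2$-sketch, so
$$\eta|Y'|\le g.\tag{6}$$

By (4) and (6), $|Y_1|\le(4+44M/\eta)g\le M^{4q+2}g$. Taking the infimum over $\mathcal C$ proves (2). □

### 5.3 Properties of the prices

Fix a sequence $x_0=o,x_1,\dots,x_k$ with $k\le n$. Partition $x_1,\dots,x_k$ arbitrarily into two sets $S$ and $U$. Later, $S$ will consist of the accepted requests that the offline server also accepts. In the discounted case we use Lemma 6 with $M=K^7$, so that $M^{7q}=K^{49q}$.

**Lemma 7.** *(a) $\rho(S)\le2L(S)\log n$.*

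*(b) In the discounted case, let $1\le t\le K^6$. A set of flat points of rank $\rho$ with diameter at most $t\rho$ has at most $4t$ elements.*

*Proof.* (a) Points of rank at most $L(S)/n$ contribute at most $L(S)$. All other ranks lie strictly between $L(S)/n$ and $L(S)/2$, so they take at most $\log n$ values. The points of one rank $\rho$ are $\rho$-separated, and so contribute at most $L(S)$.

(b) Let $x$ be the last point of the set. The others belong to $V(x)$, so all are within $\rho/K^2$ of $H(x)$. Their nearest points on $H(x)$ are $(\rho/2)$-separated and lie in a segment of length $(t+\frac12)\rho$. There are at most $2t+2\le4t$ of them. □

The next lemma shows that the prices are high enough to pay for the tour.

**Lemma 8.** $L(S\cup U)\le18\,\pi(U)+W\,L(S)$.

*Proof.* In the plain case, add to a shortest tour of $S$ a round trip between each $x\in U$ of positive rank and its $2\rho(x)$-parent. This gives $L(S\cup U)\le L(S)+4\pi(U)$.

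Now consider the discounted case. Let $S^+=S\cup\{x_0\}$, and let $\Gamma$ be a shortest tour of $S$. We connect each $x\in U$ either to $\Gamma$ or to an earlier point. By induction on the order of arrival, the resulting network is connected.

Points of rank zero need nothing. A point $x$ that is not cheap is joined to its $2\rho(x)$-parent, at cost at most $2\pi(x)$. The cheap points of $U$ fall into three classes. In each class, $\rho$ denotes the rank of the point $x$ under discussion.

**1. No earlier point of $S^+$ is within $K\rho$ of $x$.**

For each of the $h$ scales $\sigma=2\rho,4\rho,\dots,K\rho$, the $\sigma$-parent of $x$ belongs to $U$. Split all scales into $h$ classes according to $\log\sigma$ modulo $h$. Since $\sum_\sigma\sigma|N_\sigma\cap U|\le2\rho(U)$, some class $\Sigma$ satisfies
$$\sum_{\sigma\in\Sigma}\sigma|N_\sigma\cap U|\le2\rho(U)/h\le2\pi(U).\tag{7}$$
Exactly one of the $h$ scales of $x$ lies in $\Sigma$. Group the points by this scale $\sigma$ and by their $\sigma$-parent $a$.

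Let $x^*$ be the last point of a group. Its rank is between $\sigma/K$ and $\sigma/2$. The point $a$ and the other members are earlier than $x^*$ and within $2\sigma$ of it. They therefore belong to $V(x^*)$, and are within $\sigma/K^2$ of $H(x^*)$.

Join $a$ and every member to a nearest point of $H(x^*)$, and add the segment spanned by these nearest points. The segment and the link from $a$ have total length at most $3\sigma$. By (7), these lengths sum to at most $6\pi(U)$ over all groups. The link from a member $x$ has length at most $\sigma/K^2\le\rho/K\le\pi(x)$.

For each remaining cheap point $x$, fix an earlier point $s=s(x)\in S^+$ with $\|x-s\|\le K\rho$.

**2. Some $s'\in S^+\cap V(x)$ satisfies $\|s'-s\|\ge K\rho$.**

The points $s,s',x$ are within $\rho/K^2$ of $H(x)$. By Lemma 5(a), $x$ is within $6\rho/K^2$ of a point $\hat x=s+t(s'-s)$ with $|t|\le2$.

Suppose that $\Gamma$ is straight at $(s,\rho)$, with line $H$. Both $s$ and $s'$ lie in $\Gamma\cap B(s,M\rho)$, so $\hat x$ is within $5\rho/M$ of a point of $H$. That point lies in $B(s,M\rho)$, so it is within $\rho/M$ of $\Gamma$. We join $x$ to $\Gamma$, at cost at most $12\rho/K^2\le\pi(x)$.

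If $\Gamma$ is not straight at $(s,\rho)$, join $x$ to its $2\rho$-parent. To bound the cost of these links, let $Y_\rho$ be a maximal $\rho$-separated subset of the points $s(x)$ that arise in this way at rank $\rho$. Note that $\rho\le\|s-s'\|\le L(S)$. Each such $x$ is within $2K\rho$ of $Y_\rho$, so by Lemma 7(b) there are at most $16K|Y_\rho|$ of them. By Lemma 6, these links have total length at most $32K^{49q+1}L(S)$.

**3. No such $s'$ exists.**

In this class,
$$S^+\cap V(x)\subset B(x,2K\rho).\tag{8}$$
Since $x$ is anchored, there is an earlier point $y$ with $K^3\rho<\|y-x\|\le K^5\rho$. Let $b$ be the $K^2\rho$-parent of $y$. Then $b$ is earlier than $x$, and $2K\rho<\|b-x\|\le2K^5\rho$. By (8), $b\in U$. Moreover $\rho(b)\ge K^2\rho$. Join $x$ to its $2\rho$-parent, and charge the link to $b$.

Fix $b$ and $\rho$. Let $x^*$ be the last point of rank $\rho$ charged to $b$, and let $x$ be any point of rank $\rho$ charged to $b$. Then $s(x)$ is earlier than $x^*$ and within $(4K^5+K)\rho\le K^6\rho$ of it. By (8) applied to $x^*$, the point $s(x)$ is within $2K\rho$ of $x^*$. Hence $x$ is within $3K\rho$ of $x^*$.

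By Lemma 7(b) there are at most $24K$ such points $x$, so their links cost at most $48K\rho$. Summing over the scales $\rho\le\rho(b)/K^2$, the total charge to $b$ is at most
$$96\rho(b)/K\le\rho(b)/h\le\pi(b).$$
Here we used $2^h\ge96h$ for $h\ge10$.

Altogether, the links paid for by their own points cost at most $2\pi(U)$, the groups in class 1 cost at most $6\pi(U)$, and the charges in class 3 total at most $\pi(U)$. The network thus has length at most $9\pi(U)+(1+32K^{49q+1})L(S)$. Doubling it proves the lemma, since $2+64K^{49q+1}\le K^{50q}=W$. □

We now show that the prices are not too high.

**Lemma 9.** $\pi(S)\le4\beta^2L(S)+\pi(U)+W\,L(S\cup U)$.

*Proof.* In the plain case this follows from Lemma 7(a). In the discounted case, let $\Gamma$ be a shortest tour of $S\cup U$, and let $T$ be its length. All ranks are at most $T$. We bound the total rank of the points that are not cheap.

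*Points that are not flat.* Let $x$ have rank $\rho>0$, and suppose that $\Gamma$ is straight at $(x,\rho)$. Then $x$ and all of $V(x)$ are within $\rho/M$ of one line. Apply Lemma 5(a) with $u=x$ and with $v$ the farthest point that defines $H(x)$. It shows that all of $V(x)$ is within $6\rho/M\le\rho/K^2$ of $H(x)$, so $x$ is flat. Therefore Lemma 6 applies to the points that are not flat, and their total rank is at most $K^{49q}T$.

*Points that are flat but not anchored.* If such a point has rank $\rho$, then its $K^5\rho$-parent $a$ is within $K^3\rho$ of it. By Lemma 7(b), at most $8K^3$ such points share the same $a$ and $\rho$.

For $a=x_0$, summing over $\rho\le T$ gives a total rank of at most $16K^3T$. For any other $a$ we have $\rho\le\rho(a)/K^5$, and the total rank is at most $16\rho(a)/K^2\le\rho(a)/h$.

The points that are not cheap therefore have total rank at most $WT+(\rho(S)+\rho(U))/h$. The cheap points of $S$ have total price at most $\rho(S)/h$. Since $\rho(U)/h\le\pi(U)$, we obtain
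$$\pi(S)\le2\rho(S)/h+\pi(U)+WT .$$
Lemma 7(a) and $\beta^2=(\log n)/h$ complete the proof. □

### 5.4 The competitive ratio

**Lemma 10.** *Algorithm 1 has ratio at most $38\beta$ on untimed instances with at most $n$ requests.*

*Proof.* Let $\chi_i$ be the indicator that request $i$ is accepted. Given the earlier decisions, the expectation of $\chi_i\pi_i$ is $\min\{\pi_i,\beta p_i\}$. A rejection is possible only when this minimum equals $\beta p_i$. Hence
$$\mathbb E[\chi_i\pi_i]\le\beta p_i,\qquad\mathbb E[(1-\chi_i)p_i]\le\mathbb E[\chi_i\pi_i]/\beta.\tag{9}$$

Fix an optimal offline solution, with tour length $T^*$ and total penalty $P^*$. Let $A$ be the set accepted online. Let $S$ be the part of $A$ that is also accepted offline, and let $U=A\setminus S$. Then $L(S)\le T^*$, and (9) gives $\mathbb E\,\pi(U)\le\beta P^*$.

Lemmas 8 and 9 hold for every outcome of the coins. By Lemma 8 and (1),
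$$\mathbb E\,L(A)\le18\beta P^*+\beta T^* .$$
By (9), Lemma 9 and (1), the expected penalty is at most
$$\frac{\mathbb E[\pi(S)+\pi(U)]}\beta\le4\beta T^*+2P^*+\mathbb E\,L(A).$$
The expected cost is therefore at most $6\beta T^*+38\beta P^*$. □

**Theorem 4.** *Suppose that $X$ satisfies $(C_q)$ for some $q\ge2$, or that $X$ is arbitrary and $q=\infty$. Then the real-time problem on $X$ has a deterministic algorithm that does not know $n$ and has ratio $O(f_q(n))$, with an absolute constant.*

*Proof.* Rounding a finite $q$ up to an integer changes $f_q$ by a factor of at most $\sqrt2$. For known $n$, Lemma 10 and (1) give a randomized untimed algorithm with ratio $O(f_q(n))$.

For unknown $n$, divide the requests into consecutive phases. Phase $k\ge1$ has $\nu_k=2^{2^k}$ requests, and is handled by a new copy of Algorithm 1 with parameter $\nu_k$. The optimum of each phase is at most $C_{\rm opt}$, and $L$ is subadditive. If the input ends in phase $k$, the ratio is thus $O(f_q(\nu_1)+\dots+f_q(\nu_k))$.

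Consecutive terms of this sum have quotients between $\sqrt{3/2}$ and $\sqrt2$. Also, $f_q$ is increasing, and $n>\nu_{k-1}$ when $k\ge2$. The sum is therefore $O(f_q(n))$. Lemma 2 makes the algorithm deterministic, and Lemma 1 restores the release dates. □

We can now prove the main result.

*Proof of Theorem 1.* The lower bounds are Theorems 2 and 3. Theorem 4 gives the upper bound in (c). With $q=\infty$ it gives the upper bound in (b), and with $q=2$ it gives the upper bound for Euclidean and Hilbert spaces.

For a general superreflexive space, [18] provides an equivalent norm satisfying $(C_q)$ for some finite $q$. Run the deterministic untimed algorithm from the proof of Theorem 4 in that norm. Changing the norm changes all tour lengths by bounded factors, so the ratio in the original norm is $O(\sqrt{\log n/\log\log n})$. Then apply Lemma 1 in the original norm. □

## 6 Conclusions

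Together with the results of [13] on the line, Theorem 1 shows that only three growth rates occur for the real-time problem in Banach spaces. The best ratio is bounded in dimension one. It has order $\sqrt{\log n/\log\log n}$ in superreflexive spaces of higher dimension, and order $\sqrt{\log n}$ in all other spaces.

These statements are asymptotic. We have not optimized the constants, and the discount in Algorithm 1 starts only at extremely large $n$. Finding the leading constant in the Euclidean plane remains open.

Our deterministic algorithm computes exact acceptance probabilities, which may take exponential time. It would be useful to have a direct deterministic rule that achieves the same ratio in polynomial time. Finally, we do not know how the ratio changes when the server must also collect a quota of prizes, as in the models surveyed in [9].
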